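# EXACT SMOOTHING IMPLICIT PROGRAMMING FOR STOCHASTIC MATHEMATICAL PROGRAMS WITH $P_0$ LINEAR COMPLEMENTARITY CONSTRAINTS AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing methods for stochastic mathematical programs with equilibrium constraints recover the original problem only as their parameters vanish. We show that randomness can make this limit unnecessary. If both sides of a continuously differentiable $P_0$ complementarity problem receive independent shocks with positive continuous densities, its solution has exactly the same distribution as the solution of a random smooth system of equations. This property characterizes $P_0$ mappings. We deduce that a lower-level wait-and-see problem with a smooth objective, $P_0$ linear complementarity constraints, and a nondegenerate Gaussian or Gaussian-mixture right-hand side is *equal* to a smooth stochastic program with fixed smoothing and regularization parameters. Under boundedness and growth assumptions, $L$ sampled scenarios approximate the objective and its derivatives uniformly at the rate $L^{-1/2}$, even when the lower-level response is discontinuous. For positive semidefinite matrices, the constant is polynomial in the dimensions, the inverse noise level, and bounds on the data and on solution size. Over a compact convex set, limits of stationary points are B-stationary for the true implicit problem. For a fixed Gaussian instance with a polynomial objective, accuracy $\delta$ requires only polylogarithmically many scenarios in $1/\delta$.

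**Key words.** stochastic mathematical program with equilibrium constraints, wait-and-see, implicit programming, exact smoothing, $P_0$-matrix, sample average approximation, quadrature, stationarity.

## 1. Introduction.

In a stochastic mathematical program with equilibrium constraints (SMPEC), a leader makes a decision whose cost depends on a random equilibrium (Patriksson and Wynter 1999). In the lower-level *wait-and-see* model, the equilibrium forms after the random data are observed. With linear complementarity constraints, the problem is

$$
\begin{array}{ll}
\text{minimize} & \Theta(x):=E[f(x,y^*)]\\
\text{subject to} & x\in X,\qquad 0\le y^*\perp Nx+My^*+q\ge 0 .
\end{array}\tag{1}
$$

Here $X\subseteq\Re^n$, the data $(N,M,q)$ are random, and $M$ is an $m\times m$ $P_0$-matrix. This class contains the optimality systems of linear and convex quadratic programs. In our setting there is, for each $x$, almost surely at most one $y^*$. If there is none, we count the cost as zero. Another cost $f_0(x)$ for that event is handled by writing $f=f_0+(f-f_0)$.

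Lin, Chen and Fukushima (2003) proposed a smoothing implicit programming method for (1) with $L$ scenarios, building on Chen and Fukushima (2004). It replaces $M$ by $M+\epsilon I$ and each condition $0\le y_i\perp w_i\ge0$ by

$$
\phi_\mu(y_i,w_i):=y_i+w_i-\sqrt{y_i^2+w_i^2+2\mu^2}=0, \tag{2}
$$

and lets $\epsilon,\mu\to0$. Limits of stationary points are C-stationary for the $L$-scenario problem under the MPEC linear independence constraint qualification. They are B-stationary if strict complementarity holds as well.

Continuous distributions were studied by Shapiro (2006), Xu and Meng (2007), and Shapiro and Xu (2008), among others. Results on stationary points and rates mostly rest on a unique Lipschitz response. For strongly monotone lower levels, Cui et al. (2023) gave complexity bounds based on smoothing in $x$. Kinks in the integrand also obstruct fast numerical integration, even in ordinary two-stage programming (Heitsch et al. 2016). In the $P_0$ case the response can jump, and local optimality for the scenario problem may then say nothing about (1).

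EXAMPLE 1 A supplier sets a price $x\in X=[1,2]$. A buyer with valuation $V$ and capacity $Q$, which are independent and normal, maximizes $(V-x)y_1$ over $0\le y_1\le Q$. There is no trade if $Q<0$. The buyer's optimality conditions are

$$
0\le y_1\perp x-V+y_2\ge0,\qquad 0\le y_2\perp Q-y_1\ge0,
$$

so $M$ is skew-symmetric. For $f=-xy_1$, the objective $\Theta(x)=-x\,P(V>x)\,E[\max(Q,0)]$ is analytic. However, the sampled objective, with ties resolved in favor of the supplier, has a strict local minimizer at every sampled valuation in $(1,2)$ whose capacity is positive. These points become dense in $X$ as $L\to\infty$.

Smoothing removes the jumps but introduces a bias, and removing the bias brings the jumps back. Our main result is that this conflict can be avoided. The starting point is an identity. Consider

$$
0\le y-b\ \perp\ F(y)-a\ge0, \tag{3}
$$

where the shocks $b_i$ and $a_i$ are independent, with distribution functions $G_i$ and $H_i$ and positive continuous densities. If $F$ is continuously differentiable with $P_0$ Jacobians, the solution of (3) has exactly the distribution of the solution of

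$$
G_i(y_i)\,H_i(F_i(y))=U_i,\qquad i=1,\dots,m, \tag{4}
$$

where $U$ is uniform on $(0,1)^m$ (Theorem 1). System (4) contains no complementarity condition and no small parameter.

When $q$ is a nondegenerate Gaussian vector, or a mixture of such vectors, the shocks can be taken out of $q$ itself. This has the following consequences for (1).

- We have $\Theta(x)=E[\theta(x,\xi)]$, where $\theta$ is as smooth as $f$ in both $x$ and the Gaussian scenario $\xi$. Evaluating $\theta$ requires solving one smooth $m\times m$ system with fixed $\epsilon$ and $\mu$ and then, for polynomial $f$, computing one ratio of determinants per monomial (Theorem 2).
- Under the bounds in Assumption A2 below, sample averages of $\theta$ converge to $\Theta$ in $C^k$ at the rate $L^{-1/2}$. For positive semidefinite $M$, the constant is polynomial in those bounds (Theorem 3). For compact convex $X$, limits of stationary points are stationary for $\Theta$, without a lower-level constraint qualification or strict complementarity (Theorem 5).
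- For a fixed Gaussian instance with polynomial $f$, accuracy $\delta$ is reached with $(C\log(1/\delta))^{O(m)}$ scenarios (Theorem 4).

Theorem 6 shows that vanishing smoothing cannot in general attain the first rate, and that unsmoothed scenario problems cannot attain the second.

Several ingredients have precedents. For $m=1$, the identity is inverse transform sampling for a maximum of two independent variables, and for triangular systems it is the transformation of Rosenblatt (1952). Chen and Mangasarian (1996) built smoothing functions from scalar densities. The density of an equilibrium is written as a sum over regimes in disequilibrium econometrics (Maddala and Nelson 1974, Ito 1980), where sign conditions on determinants are known as coherency conditions (Gourieroux et al. 1980). Our computation is of Kac–Rice type, and it reflects the principle that intersections of independent random hypersurfaces can be averaged factor by factor (see Mathis and Stecconi 2024). We are not aware of an earlier statement of the equivalence of (3) and (4), or of its use to remove complementarity constraints.

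Two other devices give smoothness without bias. Preintegration (Griewank et al. 2018) removes a single kink or jump that is crossed monotonically in one variable, whereas (1) has many intersecting ones. The likelihood ratio method (Rubinstein and Shapiro 1993) reweights samples taken at a point $x_0$. Its integrand remains nonsmooth in the random variable, and its weight has second moment $\exp(\|\Sigma^{-1/2}N(x-x_0)\|^2)$, where $\Sigma$ is the covariance of $q$. We use a likelihood ratio only to undo the small regularization $\epsilon I$. None is needed for $P$-matrices.

*Organization of the paper:* Section 2 proves the identity. Section 3 gives the method for (1) and its convergence theory, and Section 4 concludes. One estimate is proved in the appendix.

*Notation used in the paper:* For $B\subseteq\{1,\dots,m\}$, $B^c$ is its complement, $y_B$ is a subvector, and $M[B]$ is a principal submatrix, with $\det M[\emptyset]=1$. We write $\beta^B=\prod_{i\in B}\beta_i$. The vector $t|_B$ agrees with $t$ on $B$ and is zero elsewhere. Norms are Euclidean or spectral unless indicated. A positive semidefinite matrix $M$ need not be symmetric. Finally, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

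## 2. An exact smoothing identity for random complementarity problems.

In this section, $F:\Re^m\to\Re^m$ is continuously differentiable with Jacobian $J(y)$.

### 2.1. Preliminaries.

DEFINITION 1 (Cottle et al. 1992) A square matrix is a *$P_0$-matrix* if no principal minor is negative, and a *$P$-matrix* if every principal minor is positive.

If $J(y)$ is a $P_0$-matrix for all $y$, then, by Moré and Rheinboldt (1973), for any $y\ne y'$ there is an index $i$ with

$$
y_i\ne y_i',\qquad (y_i-y_i')(F_i(y)-F_i(y'))\ge0. \tag{5}
$$

We also use the following expansion, which follows from linearity of the determinant in each row:

$$
\det\big(\mathrm{diag}(\alpha)+\mathrm{diag}(\beta)J\big)=\sum_B\det J[B]\ \beta^B\alpha^{B^c}. \tag{6}
$$

DEFINITION 2 A solution $y$ of (3) is *regular with basis $B$* if $y_i>b_i$ for $i\in B$, $F_i(y)>a_i$ for $i\notin B$, and $\det J(y)[B]\ne0$.

LEMMA 1 *If $J(y)$ is a $P_0$-matrix for all $y$, then (3) has at most one regular solution for any $a$ and $b$.*

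PROOF: Suppose there are two. By the implicit function theorem, both persist as distinct solutions $y,y'$ when $F$ is replaced by $F^\delta(y)=F(y)+\delta y$ with small $\delta>0$. Complementarity gives $(y_i-y_i')(F^\delta_i(y)-F^\delta_i(y'))\le0$ for all $i$. This contradicts (5). □

### 2.2. The identity.

Let $b_1,\dots,b_m,a_1,\dots,a_m$ be independent. Suppose that each of their distribution functions $G_i,H_i$ is continuously differentiable, with a positive derivative wherever the function itself is positive. Let $T_i(y)$ be the left-hand side of (4). The Jacobian of $T$ is

$$
T'(y)=\mathrm{diag}(\alpha)+\mathrm{diag}(\beta)J(y),\qquad \alpha_i=G_i'(y_i)H_i(F_i(y)),\quad \beta_i=G_i(y_i)H_i'(F_i(y)).
$$

THEOREM 1 *Suppose that $J(y)$ is a $P_0$-matrix for all $y$.*

(i) *Almost surely, each of (3) and (4) has at most one solution, and a solution of (3) is regular. For either problem, the probability of having a solution in a Borel set $A$ is $\int_A\det T'(y)\,dy$.*

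(ii) *Given that the solution of (3) is $y$, its basis is $B$ with probability*

$$
\pi_B=\det J(y)[B]\ \beta^B\alpha^{B^c}\big/\det T'(y). \tag{7}
$$

*Given $y$ and $B$, the variables $b_i$, $i\in B$, are independent, and $b_i$ has the law $G_i$ conditioned on $(-\infty,y_i)$.*

*Conversely, let all the densities be positive everywhere and let $F$ be any continuously differentiable mapping. If (3) and (4) have the same expected number of solutions in every bounded Borel set, then $J(y)$ is a $P_0$-matrix for all $y$.*

PROOF: We begin without the $P_0$ assumption. Every solution of (3) satisfies, for some $B$,

$$
F_B(y)=a_B,\qquad y_{B^c}=b_{B^c}.
$$

Fix $B$ and condition on $b_{B^c}$. By Sard's theorem, $a_B$ is almost surely a regular value of $y_B\mapsto F_B(y_B,b_{B^c})$. The roots are then countable, and they do not depend on $(b_B,a_{B^c})$. Hence almost surely no root has $y_i=b_i$ with $i\in B$, or $F_i(y)=a_i$ with $i\notin B$. Thus all solutions of (3) are almost surely regular.

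Apply the area formula to the same mapping and integrate over $b_{B^c}$. The expected counting measure of the roots has the density

$$
|\det J(y)[B]|\ \prod_{i\in B}H_i'(F_i(y))\prod_{i\notin B}G_i'(y_i).
$$

A root is a solution with basis $B$ when $b_B<y_B$ and $a_{B^c}<F_{B^c}(y)$. These variables are independent of the roots, so the solutions with basis $B$ have the expected density

$$
|\det J(y)[B]|\ \beta^B\alpha^{B^c}. \tag{8}
$$

If we also record $b_B$, the joint density is (8) times $\prod_{i\in B}G_i'(b_i)/G_i(y_i)$ on the set $b_B<y_B$. On the other hand, $T$ takes values in $[0,1]^m$. By the area formula, the solutions of (4) have the expected density $|\det T'(y)|$.

Now assume the $P_0$ property. By (6), the sum of (8) over $B$ is $\det T'(y)$, so the two expected densities agree. By Lemma 1, problem (3) almost surely has at most one solution. Suppose that $T(y)=T(y')\in(0,1)^m$ with $y\ne y'$. Take $i$ from (5), say with $y_i>y_i'$. Then $G_i(y_i)>G_i(y_i')$ and $H_i(F_i(y))\ge H_i(F_i(y'))>0$, a contradiction. So (4) has at most one solution as well. Expected numbers of solutions are therefore probabilities, and (i) and (ii) follow.

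For the converse, the two continuous densities must agree everywhere. By (6) and (8), this is equality in the triangle inequality for the terms $\det J(y)[B]\beta^B\alpha^{B^c}$. The term with $B=\emptyset$ is positive, so no term is negative. □

Two familiar smoothing functions arise as special cases. Let $c_1,\dots,c_m$ be independent and distributed as the shocks. For Gumbel shocks, $G_i(s)=H_i(s)=\exp(-e^{-s/\mu})$, system (4) becomes

$$
-\mu\log\big(e^{-y_i/\mu}+e^{-F_i(y)/\mu}\big)=c_i .
$$

For Fréchet shocks, $G_i(s)=H_i(s)=e^{-\mu/s}$ on $s>0$, it becomes $\phi_{c_i}(y_i-c_i,F_i(y)-c_i)=0$. This is (2) with a shift and a random parameter.

The law (7) is a nonsymmetric determinantal point process (Gartrell et al. 2019). It also links the derivatives of the two solutions, by an argument like that of Ben-Tal and Teboulle (1990) for least squares.

COROLLARY 1 *Let $F$ be continuously differentiable in $y$ and a parameter $x$ jointly, and let $J$ be a $P$-matrix everywhere. At a point $y$, the $x$-derivative of the solution of (4) equals the conditional expectation of the $x$-derivative of the solution of (3), given that this solution is $y$. In particular, smoothing preserves the mean of the derivative and does not increase its variance, whenever these exist.*

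PROOF: The first derivative $Z$ solves $T'Z=-\mathrm{diag}(\beta)\,\partial F/\partial x$. The derivative $Z^{(B)}$ of a regular solution with basis $B$ solves the same system with $(\alpha_i,\beta_i)=(0,1)$ on $B$ and $(1,0)$ on $B^c$. Expanding the numerators in Cramer's rule by rows, as in (6), gives $Z=\sum_B\pi_BZ^{(B)}$. □

## 3. An exact smoothing implicit programming method for lower-level wait-and-see problems.

We return to (1), where the lower bound on $y^*$ is not random. The following is assumed throughout.

**A1:** The data $\Delta=(N,M,\bar q,\Sigma)$ have an arbitrary distribution, with $M$ a $P_0$-matrix and $\Sigma$ symmetric positive definite. Given $\Delta$, the vector $q$ is normal with mean $\bar q$ and covariance $\Sigma$. The function $f$ is continuous.

This covers Gaussian and multivariate Student distributions, and any distribution with an added independent nondegenerate Gaussian error.

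### 3.1. Preliminaries.

Our smoothing function is the following analytic substitute for $\min(s,t)$:

$$
\psi(s,t)=\Phi^{-1}\big(\Phi(s)\Phi(t)\big).
$$

Let $h=\varphi/\Phi$. Then $h'(s)=-h(s)(s+h(s))$, and it is a standard fact that $-1<h'<0$. Hence $0<h(s)\le1+|s|$.

LEMMA 2 *The derivatives $\partial_s\psi=h(s)/h(\psi)$ and $\partial_t\psi=h(t)/h(\psi)$ lie in $(0,1)$, and their sum is at least one. Moreover,*

$$
|\psi(s,t)|\le1+|s|+|t|,\qquad |\min(s,t)|\le1+|\psi(s,t)|.
$$

PROOF: Differentiating $\log\Phi(\psi)=\log\Phi(s)+\log\Phi(t)$ gives the formulas. The derivatives are below one because $\psi<\min(s,t)$ and $h$ decreases. Since $-1<\psi(0,0)<0$, the first bound follows.

The Gaussian isoperimetric inequality (Borell 1975) says that passing from a set to its $r$-neighborhood increases $\Phi^{-1}$ of its standard Gaussian measure by at least $r$. For the quadrant $(-\infty,s]\times(-\infty,t]$, this gives $\psi(s+r,t+r)\ge\psi(s,t)+r$. So the sum of the derivatives is at least one.

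Finally, let $s_0=\min(s,t)$. If $s_0\ge0$, then $\psi(s,t)\ge\psi(s_0,s_0)\ge s_0-1$. If $s_0<0$, then $\psi(s,t)<s_0<0$. □

Write $\mathrm{LCP}(M,p)$ for $0\le y\perp My+p\ge0$. Fix $\epsilon\in[0,1]$ such that $M_\epsilon=M+\epsilon I$ is a $P$-matrix. Any positive $\epsilon$ qualifies. Then $\mathrm{LCP}(M_\epsilon,p)$ has a unique solution $z(p)$ for every $p$ (Cottle et al. 1992). By (6), $0\le\det M[B]\le\det M_\epsilon[B]$.

LEMMA 3 *For almost every $p$, $\mathrm{LCP}(M,p)$ has at most one solution $y^*(p)$, and this solution is regular. For every Borel function $g\ge0$,*

$$
\int_{\{y^*(p)\text{ exists}\}} g(y^*(p),p)\,dp=\int_{\Re^m}\frac{\det M[B]}{\det M_\epsilon[B]}\ g\big(z(p),\,p+\epsilon z(p)\big)\,dp, \tag{9}
$$

*where $B$ is the support of $z(p)$.*

PROOF: For each $B$, the pairs $(y,w)\ge0$ with $y_{B^c}=0$ and $w_B=0$ form an $m$-dimensional orthant. On it, the linear mapping $(y,w)\mapsto p=w-My$ has absolute determinant $\det M[B]$. The images of the boundaries, and of the orthants with zero determinant, are null sets. Outside them every solution is regular, so Lemma 1 gives uniqueness. The same holds for $M_\epsilon$. Since $w-My=(w-M_\epsilon y)+\epsilon y$, both sides of (9) equal

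$$
\sum_B\det M[B]\int g(y,w-My)\,dy_B\,dw_{B^c}. \qquad\square
$$

Two constants will enter the estimates. Let $\chi(M)$ be the least number such that $\|y\|\le\chi(M)\|p\|$ for all $p$ and all regular solutions of $\mathrm{LCP}(M,p)$. It is finite because there are finitely many bases. Next, let

$$
\kappa(M_\epsilon)=\max\big\{\|(I-D+DM_\epsilon)^{-1}\|\ :\ D\text{ diagonal},\ 0\le D_{ii}\le1\big\}.
$$

This is the error bound constant of Chen and Xiang (2006), and it is finite by (6).

If $M$ is positive semidefinite and $\epsilon>0$, then $\kappa(M_\epsilon)\le(\|M\|+2)/\epsilon$. Indeed, let $w=M_\epsilon y$ and $g=(I-D)y+Dw$. Each $g_i$ lies between $y_i$ and $w_i$, so $(y-g)^T(w-g)\le0$. Therefore

$$
\epsilon\|y\|^2\le y^Tw\le g^T(y+w)\le(\|M\|+2)\|g\|\|y\|.
$$

### 3.2. Method.

Choose $\mu>0$ with

$$
\mu^2(\|M\|+2)^2I\preceq\Sigma, \tag{10}
$$

and put $S=\big(\Sigma-\mu^2(M_\epsilon M_\epsilon^T+2I)\big)^{1/2}$, which exists by (10). Both $\epsilon$ and $\mu$ may depend measurably on $\Delta$.

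A *scenario* consists of $\Delta$ and an independent standard normal vector $\xi=(\eta,\zeta,u,v)\in\Re^{4m}$. We suppress $\Delta$ in the notation. Given $x$ and a scenario, solve

$$
w=Nx+M_\epsilon y+\bar q+S\eta+\mu\zeta,\qquad \psi(y_i/\mu,\,w_i/\mu)=u_i,\quad i=1,\dots,m. \tag{11}
$$

From the solution compute

$$
d_i=\frac{h(w_i/\mu)}{h(y_i/\mu)+h(w_i/\mu)},\qquad t_i=y_i-\mu\psi(y_i/\mu,v_i),\qquad r_i=\exp\Big(-\frac{\epsilon\zeta_it_i}{\mu}-\frac{\epsilon^2t_i^2}{2\mu^2}\Big). \tag{12}
$$

Note that $t_i>0$. With $D=\mathrm{diag}(d)$, define

$$
\lambda_B=\frac{\det M[B]\ r^Bd^B(1-d)^{B^c}}{\det(I-D+DM_\epsilon)},\qquad \theta(x,\xi)=\sum_B\lambda_B\,f(x,t|_B). \tag{13}
$$

The *exact smoothing implicit programming method* (ESIP) draws $L$ independent scenarios and solves the single problem

$$
\text{minimize }\ \Theta_L(x):=\frac1L\sum_{\ell=1}^L\theta(x,\xi^\ell)\quad\text{subject to }\ x\in X. \tag{14}
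$$

The parameters $\epsilon$ and $\mu$ depend neither on $L$ nor on the desired accuracy.

THEOREM 2 *Let A1 and (10) hold, and let $M_\epsilon$ be a $P$-matrix.*

(i) *System (11) has a unique solution for every $(x,\xi)$, and this solution is real analytic in $(x,\xi)$. Hence $\theta$ is of class $C^k$, or analytic, whenever $f$ is.*

(ii) *Whenever the expectation in (1) converges absolutely,*

$$
\Theta(x)=E[\theta(x,\xi)].
$$

(iii) *If $f(x,y)=\prod_if_i(x,y_i)$, in particular if $f$ is a monomial, then*

$$
\theta=\frac{\det\big(\mathrm{diag}(f_i(x,0)(1-d_i))+\mathrm{diag}(f_i(x,t_i)r_id_i)M\big)}{\det(I-D+DM_\epsilon)}. \tag{15}
$$

PROOF: (i) Put $p_0=Nx+\bar q+S\eta+\mu\zeta$ and $w=M_\epsilon y+p_0$. The Jacobian of the mapping $y\mapsto(\psi(y_i/\mu,w_i/\mu))_i$ is a positive diagonal matrix times $I-D+DM_\epsilon$, so it is nonsingular. Also, $\min(y,w)=(I-D_0+D_0M_\epsilon)y+D_0p_0$ for some diagonal zero-one matrix $D_0$. By Lemma 2, every solution of (11) therefore satisfies

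$$
\|y\|\le\kappa(M_\epsilon)\big(\mu\|u\|+\mu\sqrt m+\|p_0\|\big). \tag{16}
$$

The mapping is thus a proper local diffeomorphism of $\Re^m$, and it is bijective by Hadamard's theorem. The analytic implicit function theorem gives the rest.

(ii) We may condition on $\Delta$ and assume $f\ge0$. Let $a,b$ be further independent standard normal vectors. By the choice of $S$, we can represent $q$ as

$$
q=\bar q+S\eta+\mu\zeta+\mu(M_\epsilon b-a).
$$

Let $p=Nx+q$ and $z=z(p)$, and let $B$ be the support of $z$. Define

$$
\Gamma(\zeta,z,B)=\frac{\det M[B]}{\det M_\epsilon[B]}\exp\Big(-\frac{\epsilon\zeta^Tz}{\mu}-\frac{\epsilon^2\|z\|^2}{2\mu^2}\Big).
$$

First condition on $(\eta,a,b)$. Then $p$ is normal with covariance $\mu^2I$, and the exponential above is the ratio of its densities at $p+\epsilon z$ and at $p$. Apply Lemma 3 with $g$ equal to $f$ times this density, and take expectations. This gives

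$$
\Theta(x)=E[\Gamma(\zeta,z,B)f(x,z)].
$$

Next condition on $(\eta,\zeta)$ instead. The vector $z+\mu b$ solves (3) with $F(y)=M_\epsilon y+p_0$ and shocks $\mu b,\mu a$. For these data, (4) with $U_i=\Phi(u_i)$ is exactly (11). Moreover $\beta_i/(\alpha_i+\beta_i)=d_i$, so (7) becomes

$$
\pi_B=\det M_\epsilon[B]\ d^B(1-d)^{B^c}\big/\det(I-D+DM_\epsilon).
$$

For fixed $y_i$, the variable $\psi(y_i/\mu,v_i)$ is a standard normal variable conditioned to lie below $y_i/\mu$. By Theorem 1(ii), given the solution $y$ and the basis $B$, the vector $z=y-\mu b$ is therefore distributed as $t|_B$. Together with Theorem 1(i), this shows that for every Borel $g\ge0$,

$$
E[g(\zeta,z,B)]=E\Big[\sum_B\pi_B\,g(\zeta,t|_B,B)\Big]. \tag{17}
$$

Take $g=\Gamma f$ and note that $\pi_B\Gamma(\zeta,t|_B,B)=\lambda_B$.

(iii) This is (6). □

If $M$ is a $P$-matrix, we may take $\epsilon=0$, and then $\lambda_B=\pi_B$. If in addition $\mu$ is constant and $f$ is affine in $y$, even (12) and (13) are unnecessary. The solution $y$ of (11) is distributed as $y^*+\mu b$, so that $\Theta(x)=E[f(x,y)]$.

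### 3.3. Limiting behavior of the objective functions.

To use Theorem 2, we need bounds on the derivatives of $\theta$. We make a further assumption.

**A2:** There are numbers $K\ge2$, $\kappa\ge1$ and an integer $k\ge2$ with the following properties.

(a) The parameters $\mu$ and $\epsilon$ are constants chosen as above, and $\epsilon\le1/(256K^6)$.

(b) Almost surely, $m,n,\|N\|,\|M\|,\|\bar q\|,\|\Sigma\|,1/\mu$ and $\chi(M)$ are at most $K$, and $\kappa(M_\epsilon)\le\kappa$.

(c) The set $X$ lies in $\mathcal K=\{x:\|x\|<K\}$. The function $f$ is of class $C^{k+2}$, and its partial derivatives of orders $0,\dots,k+2$ are at most $K(1+\|y\|)^k$ in absolute value on $\mathcal K\times\Re^m_+$.

For example, let $\Delta$ take finitely many values, let $X$ be bounded, and let $f$ be a polynomial. Then A2 can always be met: choose $k$ and $\mu$, then $K$, then $\epsilon>0$, and finally $\kappa$. Solvability of the lower-level problem is not assumed.

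We write $\|g\|_{C^k}$ for the largest supremum over $\mathcal K$ of the absolute values of the partial derivatives of $g$ of orders $0,\dots,k$. We also put

$$
\Lambda=K\kappa(1+\|\xi\|),\qquad W=\sum_B\lambda_B.
$$

LEMMA 4 *There is an absolute constant $c$ such that the following holds under A1 and A2. Let $x\in\mathcal K$, and restrict $t$ and all $\lambda_B$ to any line through $(x,\xi)$, parametrized by signed distance $\tau$. These functions extend holomorphically to the disc $|\tau|<\Lambda^{-c}$, where they satisfy*

$$
\|t(\tau)\|\le\Lambda^c,\qquad|\lambda_B(\tau)|\le3\lambda_B(0).
$$

The proof is in the appendix. Because the second bound is relative, summing over the $2^m$ bases costs only the factor $W$, which we now estimate.

LEMMA 5 *Under A1 and A2, $E[W^{8n}]\le2$ for every $x\in\mathcal K$.*

PROOF: We use the notation of the proof of Theorem 2. Jensen's inequality and (17) give $E[W^{8n}]\le E[\Gamma^{8n}]$.

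Almost surely, if $\Gamma>0$, then $z$ is a regular solution of $\mathrm{LCP}(M,p+\epsilon z)$. In that case $\|z\|\le K(\|p\|+\epsilon\|z\|)$, and so $\|z\|\le2K\|p\|$. The vector $g=\Sigma^{-1/2}(q-\bar q)$ is standard normal, and $\|p\|\le2K^2(1+\|g\|)$. Hence

$$
\Gamma^{8n}\le\exp\big(32n\epsilon K^4\|\zeta\|(1+\|g\|)\big)\le\exp\Big(\frac{1+\|\zeta\|^2+\|g\|^2}{8m}\Big).
$$

By the Cauchy–Schwarz inequality, the expectation is at most $e^{1/8}(1-\frac1{2m})^{-m/2}\le e^{1/8}\sqrt2<2$. □

THEOREM 3 *Under A1 and A2, $\Theta$ is of class $C^{k+1}$ on $\mathcal K$. There is a constant $c_k$, depending only on $k$, such that for all $L$,*

$$
\Big(E\,\|\Theta_L-\Theta\|_{C^k}^{4n}\Big)^{1/(4n)}\le\frac{(K\kappa)^{c_k}}{\sqrt L}.
$$

*Moreover, $\|\Theta_L-\Theta\|_{C^k}\to0$ almost surely. If $M$ is positive semidefinite and $\epsilon=1/(256K^6)$, the bound can be taken to be $K^{c_k}/\sqrt L$, after enlarging $c_k$.*

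PROOF: The constant $c_k$ may increase from line to line. By Lemma 4 and Cauchy's estimates, the $j$th derivatives of $\lambda_B$ and $t$ in any unit direction are at most $3j!\Lambda^{cj}\lambda_B$ and $j!\Lambda^{c(j+1)}$, respectively. The product and chain rules then bound the directional derivatives of $\theta$ of order at most $k+2$ by $\Lambda^{c_k}W$. By polarization, the partial derivatives obey a bound of the same form.

For $j\ge2$, we have $(E\|\xi\|^j)^{1/j}\le\sqrt{4mj}$. Lemma 5 and the Cauchy–Schwarz inequality now give

$$
\big(E\,|\partial\theta(x,\xi)|^{4n}\big)^{1/(4n)}\le(K\kappa)^{c_k},\qquad x\in\mathcal K, \tag{18}
$$

for every partial derivative $\partial$ in $x$ of order at most $k+2$.

To pass to suprema, we use a form of Morrey's inequality. Let $Z$ be uniform on $\mathcal K$, and write $[g]=(E_Z\|g(Z)\|^{4n})^{1/(4n)}$. For continuously differentiable $g$ and $x\in\mathcal K$,

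$$
g(x)=E_Z\,g(Z)-\int_0^1E_Z\big[\nabla g(x+\tau(Z-x))^T(Z-x)\big]\,d\tau .
$$

The density of $x+\tau(Z-x)$ is at most $\tau^{-n}$ times that of $Z$. Hölder's inequality therefore yields

$$
\sup_{\mathcal K}|g|\le[g]+2K[\nabla g]\int_0^1\tau^{-1/4}d\tau\le[g]+3K[\nabla g]. \tag{19}
$$

By (18), (19) and Fubini's theorem, the derivatives of $\theta$ of order at most $k+1$ have integrable suprema over $\mathcal K$. The same estimate with $|f|$ in place of $f$, at order zero, shows that the expectation in (1) converges absolutely. So Theorem 2(ii) applies, and it can be differentiated $k+1$ times under the expectation.

For a derivative $\partial$ of order at most $k+1$, the number $\partial(\Theta_L-\Theta)(x)$ is thus an average of $L$ independent centered variables. By symmetrization and Khintchine's inequality, its norm of order $4n$ is at most $2\sqrt{4n/L}$ times the left-hand side of (18). Apply (19) to each of the at most $(n+1)^k$ derivatives of order at most $k$, and use Fubini's theorem again. This proves the bound.

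Since $\sum_LL^{-2n}<\infty$, almost sure convergence follows from the Borel–Cantelli lemma. For positive semidefinite $M$, we may take $\kappa=(K+2)/\epsilon\le512K^7$. □

Because $\theta$ is smooth in $\xi$ as well, well-chosen scenarios do much better than random ones in fixed dimension.

THEOREM 4 *Let A1 and A2 hold, let $\Delta$ be deterministic, and let $f$ be a polynomial. For each $\delta\in(0,1/2)$, there are points $\xi^1,\dots,\xi^L$ and weights $\gamma_\ell>0$ with*

$$
\Big\|\sum_{\ell=1}^L\gamma_\ell\,\theta(\cdot,\xi^\ell)-\Theta\Big\|_{C^k}\le\delta,\qquad L\le\big(C\log(1/\delta)\big)^{c'm}.
$$

*Here $c'$ is an absolute constant, and $C$ depends on the instance and on the constants in A2, but not on $\delta$.*

PROOF: The letter $C$ denotes constants independent of $\delta$. Let $R\ge1$. By (18) and the Cauchy–Schwarz inequality, discarding all $\xi\notin[-R,R]^{4m}$ changes $E[\theta]$ by at most $Ce^{-R^2/4}$ in the $C^k$ norm.

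We have $r_i\le e^{\zeta_i^2/2}$, and hence $W\le e^{\|\zeta\|^2/2}$. By Lemma 4, along every line through a point of $\mathcal K\times[-R,R]^{4m}$, the function $\theta$ is holomorphic on a disc of radius $\varrho=(CR)^{-c}\le1$. It is bounded there by $A=e^{CR^2}$. The polarization constant in degree $j$ is at most $j^j/j!\le3^j$. By Cauchy's estimates, every partial derivative of order $j$ in $(x,\xi)$ is therefore at most $A\,j!\,(3/\varrho)^j$.

Divide $[-R,R]$ into $\lceil24R/\varrho\rceil$ equal intervals. On each, use the $\nu$-point Gauss rule for the weight $\varphi$. The composite rule has positive weights of total mass at most one. On each interval it is exact for polynomials of degree less than $\nu$.

Let $\partial$ be a derivative in $x$ of order at most $k$. As a function of one coordinate of $\xi$ on one interval, $\partial\theta$ differs from a Taylor polynomial of degree $\nu-1$ by at most

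$$
A\,\frac{(\nu+k)!}{\nu!}\Big(\frac3\varrho\Big)^{\nu+k}\Big(\frac{\varrho}{12}\Big)^{\nu}\le A\,k!\Big(\frac6\varrho\Big)^k2^{-\nu}.
$$

Replace the $4m$ integrals by the composite rule one at a time. The error of the resulting product rule is at most $8m$ times this quantity.

Take $R^2$ to be a large multiple of $\log(1/\delta)$, and then take $\nu$ to be a large multiple of $R^2$, rounded up. The total error is at most $\delta$, and $L\le(CR^{c+3})^{4m}$. □

### 3.4. Limiting behavior of stationary points and local optimal solutions.

Let $X$ be compact and convex. We call $x^*\in X$ *stationary* for a differentiable function $g$ if $\nabla g(x^*)^T(x-x^*)\ge0$ for all $x\in X$. For $g=\Theta$, this is B-stationarity of the implicit problem (1): no feasible direction is a first-order descent direction. Put $e_L=\|\Theta_L-\Theta\|_{C^2}$, which Theorem 3 bounds.

THEOREM 5 *Let A1 and A2 hold and let $X$ be compact and convex. The following statements hold almost surely.*

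(i) *Every stationary point $x^L$ of (14) satisfies*

$$
\nabla\Theta(x^L)^T(x-x^L)\ge-\sqrt n\,e_L\|x-x^L\|,\qquad x\in X.
$$

*Every accumulation point of such a sequence $\{x^L\}$ is stationary for $\Theta$.*

(ii) *If the $x^L$ are local optimal solutions of (14), then $\nabla^2\Theta$ is positive semidefinite at every accumulation point interior to $X$.*

(iii) *Let $x^*$ be an interior stationary point of $\Theta$ with nonsingular Hessian $H$. There is a neighborhood of $x^*$ in which (14) has exactly one stationary point for all large $L$. This point lies within $2\sqrt n\|H^{-1}\|e_L$ of $x^*$. It is a local optimal solution of (14) if and only if $x^*$ is a local minimizer of $\Theta$.*

PROOF: We work on the event $e_L\to0$. Part (i) follows from $\|\nabla\Theta_L-\nabla\Theta\|\le\sqrt n\,e_L$. Part (ii) follows by passing to the limit in $\nabla^2\Theta_L(x^L)\succeq0$.

For (iii), choose a closed ball about $x^*$, interior to $X$, on which $\|I-H^{-1}\nabla^2\Theta\|\le1/4$. For large $L$, we have $\|I-H^{-1}\nabla^2\Theta_L\|\le1/2$ there. The mapping $x\mapsto x-H^{-1}\nabla\Theta_L(x)$ then has Lipschitz constant $1/2$ and moves $x^*$ by at most $\sqrt n\|H^{-1}\|e_L$. For large $L$ it maps the ball into itself, and its unique fixed point lies within the stated distance. All matrices on the segment from $H$ to $\nabla^2\Theta_L$ are nonsingular, so the two Hessians have the same inertia. □

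In Example 1, the solutions of ESIP thus accumulate only at true stationary points. We finish by showing that the usual constructions cannot attain the rates of Theorems 3 and 4.

THEOREM 6 (i) *In Example 1, let $g_L(x,q)$, $L=1,2,\dots$, be measurable and continuously differentiable in $x$. Suppose that $g_L(x,q)\to f(x,y^*)$ for almost every $(x,q)$ with $Q>0$. Let $\bar g_L$ be the average of $g_L$ over $L$ independent samples of $q$. Then*

$$
L\cdot E\,\max_X|\bar g_L'-\Theta'|^2\to\infty .
$$

(ii) *Let A1 hold with deterministic $\Delta$ and a $P$-matrix $M$. Let $f$ be affine, and suppose that $\Theta$ is not affine on the compact convex set $X$. There is $c_0>0$ such that, for all $L$, all vectors $q^\ell$, and all real weights $\gamma_\ell$,*

$$
\max_{x\in X}\Big|\sum_{\ell=1}^L\gamma_\ell f\big(x,y^*(Nx+q^\ell)\big)-\Theta(x)\Big|\ge\frac{c_0}{L^2}.
$$

PROOF: (i) Splitting the error into variance and bias gives $L\,E(\bar g_L'-\Theta')^2\ge E(g_L'-\Theta')^2$ at each $x$. Both sides are infinite if $g_L'$ has no second moment.

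If $Q>0$ and $1<V<2$, the limit of $g_L(\cdot,q)$ has a jump. For almost every such $q$, it follows that $\int_1^2(g_L')^2dx\to\infty$, since otherwise a subsequence would be uniformly Hölder continuous. These $q$ have positive probability and $\Theta'$ is bounded. Fatou's lemma completes the proof.

(ii) By Theorem 3, $\Theta$ is twice continuously differentiable. So $X$ contains a segment along which its second derivative is bounded away from zero. Each basis solves the lower-level problem on a convex set, so each scenario has at most $2^m$ affine pieces on this segment. The sum is therefore affine on a subsegment of relative length at least $1/(2^mL)$. There it differs from $\Theta$ by at least a constant times the squared length. □

Part (i) applies to the smoothing (2) with any parameters $\epsilon_L,\mu_L\to0$. Indeed, the smoothed solution is unique, and by the implicit function theorem it converges to $y^*$ whenever $y^*$ is regular.

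The representation can also be used with fresh samples at each iteration. By (18), $\nabla_x\theta$ is an unbiased gradient with bounded variance, and it is Lipschitz in mean square. Under these two conditions, the projected method of Pham et al. (2020) reduces the root mean square of the gradient mapping to $\delta$ with $O(\delta^{-3})$ sample gradients. So this bound holds for (1) in the setting of Theorem 5. The corresponding bound of Cui et al. (2023) is $O(\delta^{-4})$. It needs no Gaussian assumption, but it concerns a smoothed approximation and requires strong monotonicity.

## 4. Conclusions.

Independent shocks on both sides make a $P_0$ complementarity problem equivalent in distribution to a smooth system of equations. For wait-and-see problems with linear constraints, a nondegenerate Gaussian component of the right-hand side supplies these shocks. Smoothing and regularization can then be carried out with fixed parameters and no bias. Under A2, sampling recovers the derivatives and the stationary points of the true objective, even when the lower-level response jumps.

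The method needs a known Gaussian component, so it does not apply to purely discrete distributions. The sum (13) is inexpensive when $f$ is a short sum of products, but it may have $2^m$ terms otherwise. The constant $\chi$ can be large for badly scaled problems, and $\kappa$ can be exponential in $m$ when $M$ is not positive semidefinite. Our bounds count scenarios and do not include the work of solving (11). The here-and-now model has not been treated.

## Appendix: proof of Lemma 4.

We show that, along the line, all relevant quantities satisfy a polynomial system of differential equations with controlled initial values. Put $\hat y=y/\mu$, $\hat w=w/\mu$ and $\hat b_i=\psi(\hat y_i,v_i)$. Let the vector $Z(\tau)$ list

- the entries of $\xi,\hat y,\hat w,\hat b$;
- the values of $h$ at $\hat y_i,\hat w_i,\hat b_i,u_i,v_i$;
- the entries of $A=(I-D+DM_\epsilon)^{-1}$;
- the numbers $d_i$ and the ratios

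$$
\omega_i=\frac{h(u_i)}{h(\hat y_i)+h(\hat w_i)},\qquad \rho_i=\frac{h(\hat y_i)}{h(\hat b_i)},\qquad \sigma_i=\frac{h(v_i)}{h(\hat b_i)}.
$$

By Lemma 2 and (11), the numbers $d_i,\omega_i,\rho_i,\sigma_i$ lie in $(0,1]$. Also $\|A\|\le\kappa$. The remaining entries are bounded by (16), Lemma 2, and $h(s)\le1+|s|$. Hence $\|Z(0)\|_\infty\le\Lambda^{c_1}$ for an absolute constant $c_1$.

Let a prime denote differentiation in $\tau$. The vectors $\xi'$ and $p_0'$ are constant, with $\|\xi'\|\le1$ and $\|p_0'\|\le3K$. Differentiating (11) gives $(1-d_i)\hat y_i'+d_i\hat w_i'=\omega_iu_i'$. Therefore

$$
\hat y'=A\big(\mathrm{diag}(\omega)u'-Dp_0'/\mu\big),\qquad \hat w'=M_\epsilon\hat y'+p_0'/\mu,\qquad \hat b_i'=\rho_i\hat y_i'+\sigma_iv_i'. \tag{A.1}
$$

If $s$ is any of the five arguments of $h$ listed above, then

$$
(\log h(s))'=-(s+h(s))\,s'. \tag{A.2}
$$

Furthermore,

$$
\big(\log(h(\hat y_i)+h(\hat w_i))\big)'=(1-d_i)(\log h(\hat y_i))'+d_i(\log h(\hat w_i))'. \tag{A.3}
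$$

By (A.1)–(A.3), the logarithmic derivatives of the listed values of $h$, and of $d_i$, $1-d_i$, $\omega_i$, $\rho_i$ and $\sigma_i$, are polynomials in $Z$. Since $A'=-AD'(M_\epsilon-I)A$, we obtain a closed system

$$
Z'=P(Z)
$$

with a polynomial right-hand side.

Next, $t=\mu(\hat y-\hat b)$ and $\log r_i$ are polynomials in $Z$, and

$$
\big(\log\det(I-D+DM_\epsilon)\big)'=\mathrm{tr}\big(AD'(M_\epsilon-I)\big).
$$

By (13), it follows that $\lambda_B'=P_B(Z)\lambda_B$ for a polynomial $P_B$. This also holds when $\det M[B]=0$, since then $\lambda_B$ vanishes identically.

Each component of $P$, and each $P_B$, is formed by a bounded number of nested products and sums over indices in $\{1,\dots,m\}$. Its degree is therefore bounded by an absolute constant. By A2 and (10), the sum of the absolute values of its coefficients is bounded by an absolute power of $K$, uniformly in $B$. So there is an absolute constant $c$ such that

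$$
\|P(Z)\|_\infty\le\Lambda^c,\qquad|P_B(Z)|\le\Lambda^c,\qquad\|\mu(\hat y-\hat b)\|\le\Lambda^c
$$

on the complex polydisc $\|Z-Z(0)\|_\infty\le1$.

Picard iteration now gives a holomorphic solution on $|\tau|<\Lambda^{-c}$ that stays in this polydisc. By uniqueness, it agrees with $Z(\tau)$ for real $\tau$. Finally,

$$
\lambda_B(\tau)=\lambda_B(0)\exp\int_0^\tau P_B(Z(s))\,ds
$$

is holomorphic on the same disc, and its modulus is at most $e\,\lambda_B(0)\le3\lambda_B(0)$. ∎
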